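# Consecutive Step Sizes in Bregman Forward-Backward Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of Bùi and Combettes for Bregman forward-backward splitting bounds the ratio of consecutive step sizes. We determine when a step size must depend on its predecessor. Under the Renaud–Cohen condition with constant $\beta$, the rule $\gamma_{n+1}^2\leqslant2\beta\gamma_n$ secures weak convergence in reflexive spaces, and every periodic step sequence that violates it produces a periodic orbit for some problem and kernel in $\mathbb R^3$. For quadratic and nearly quadratic kernels, no such rule is needed. This cannot be deduced from the monotonicity inequalities at the iterates and a solution. We also characterize the operators that need no rule for any kernel.

## 1 Introduction

In this paper, $\mathcal X$ is a reflexive real Banach space. A *kernel* is a Fréchet differentiable function $f\colon\mathcal X\to\mathbb R$ whose gradient is $1$-strongly monotone, uniformly continuous on bounded sets, and weakly sequentially continuous. Its Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$.

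**Problem 1.1.** Given maximally monotone operators $A\colon\mathcal X\to2^{\mathcal X^*}$ and $B\colon\mathcal X\to\mathcal X^*$ such that $\mathscr S=\operatorname{zer}(A+B)\neq\varnothing$, find a point in $\mathscr S$.

Step sizes are always assumed to satisfy $0<\underline\gamma=\inf_n\gamma_n\leqslant\sup_n\gamma_n=\overline\gamma<+\infty$. The Bregman forward-backward method is

$$x_0\in\operatorname{dom}A,\qquad x_{n+1}=(\nabla f+\gamma_nA)^{-1}\big(\nabla f(x_n)-\gamma_nBx_n\big).\tag{1.1}$$

Bùi and Combettes [4] assume that there are $\kappa\geqslant0$, $\delta_1\in[0,1[$, and $\delta_2\in[0,1]$ such that

$$\langle y-x,By-Bz\rangle\leqslant\kappa D_f(x,y)+\big\langle y-z,\delta_1(y^*-z^*)+\delta_2(By-Bz)\big\rangle\tag{1.2}$$

whenever $x\in\operatorname{dom}A$, $(y,y^*)\in\operatorname{gra}A$, $z\in\mathscr S$, and $z^*\in Az$. Their steps obey

$$\kappa\overline\gamma\leqslant1\quad\text{and}\quad\sup_n\,\delta_1\gamma_{n+1}/\gamma_n<1.\tag{1.3}$$

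The second requirement is unusual, since it can be broken by *shortening* a step. It is active, in particular, under the condition of Renaud and Cohen [9]: for some $\beta>0$,

$$\big(\forall(x,x^*),(y,y^*)\in\operatorname{gra}(A+B)\big)\quad\langle x-y,x^*-y^*\rangle\geqslant\beta\|Bx-By\|^2.\tag{1.4}$$

This condition lets $A$ compensate for a lack of cocoercivity in $B$. By [4, Proposition 2.1(iv)], it implies (1.2) with $\delta_1=\delta_2=\delta$ and $\kappa=1/(2\beta\delta)$, for every $\delta\in\,]0,1[$. With the best $\delta$, (1.3) reads

$$\overline\gamma\,\sup_n\gamma_{n+1}/\gamma_n<2\beta.\tag{1.5}$$

Must a step size really depend on the previous one and, if so, how? The answer has four parts.

- Under (1.4), with $\overline\gamma<2\beta$ and an arbitrary kernel, the exact rule is $\gamma_{n+1}^2\leqslant2\beta\gamma_n$. It is sufficient, and it is necessary for periodic steps (Theorem 2.4).
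- Under (1.2) alone, in Euclidean spaces, the exact rule in the same sense is $\delta_1\gamma_{n+1}\leqslant\gamma_n$ (Theorem 2.5).
- Under (1.4), with $\overline\gamma<2\beta$ and a nearly quadratic kernel on a Hilbert space, no rule is needed (Theorem 2.6).
- The operators that need no rule for any kernel, even after a planar rotation is adjoined, are characterized by a single inequality (Theorem 3.3).

The closest earlier results are [4], which requires (1.5), and [9], where the step is constant. Variable steps are classical when $B$ is cocoercive [1], and they are treated in [5] when $A+B$ is strongly monotone. Other approaches dispense with cocoercivity by changing the iteration; see [8]. To our knowledge, Theorem 2.6 is new even for the ordinary forward-backward method in $\mathbb R^d$. Its proof evaluates $B$ at points that the algorithm does not visit, and Proposition 3.2 shows that such additional information is indispensable.

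Section 2 contains the convergence theorems and the counterexamples. Section 3 treats the classical method and the finite-dimensional characterization.

## 2 Main results

### 2.1 Notation and basic facts

A kernel on $\mathbb R^d$ is *regular* if it is of class $C^\infty$ and has a bounded Hessian. Every kernel satisfies $D_f(x,y)\geqslant\|x-y\|^2/2$. By the sum theorem [11], $A+B$ and $\nabla f+\gamma_nA$ are maximally monotone. The latter is also strongly monotone, so (1.1) is well defined.

Given an orbit of (1.1), take $r_0\in(A+B)x_0$ and set

$$s_n=\|x_n-x_{n+1}\|,\quad w_n=\frac{\nabla f(x_n)-\nabla f(x_{n+1})}{\gamma_n},\quad r_{n+1}=w_n+Bx_{n+1}-Bx_n.$$

Thus $r_n\in(A+B)x_n$. Given $z\in\mathscr S$, set

$$b_n=Bx_n-Bz,\quad a_n=r_n-b_n,\quad p_n=\langle x_n-z,a_n\rangle,\quad q_n=\langle x_n-z,b_n\rangle,$$

$$\mu_n=p_n+q_n=\langle x_n-z,r_n\rangle,\quad\Delta_n=D_f(z,x_n),\quad\Theta_{n+1}=\Delta_{n+1}+\gamma_np_{n+1}.$$

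Then $a_n\in Ax_n+Bz$ and $w_n=a_{n+1}+b_n$. Monotonicity gives $p_n\geqslant0$ and $q_n\geqslant0$. Under (1.4), we also have $\beta\|b_n\|^2\leqslant\mu_n$.

**Lemma 2.1.** *The following hold:*

(i) $s_n\leqslant\gamma_n\|r_n\|$.

(ii) *We have*

$$\Delta_{n+1}+\gamma_n(p_{n+1}+q_n)+D_f(x_{n+1},x_n)=\Delta_n+\gamma_n\langle x_n-x_{n+1},b_n\rangle.\tag{2.1}$$

(iii) *Suppose that, for every $z\in\mathscr S$, $(\Delta_n)$ or $(\Theta_n)$ converges. Suppose also that $r_n\to0$, or that $\dim\mathcal X<+\infty$ and $s_n\to0$. Then $(x_n)$ converges weakly to a point in $\mathscr S$.*

*Proof.* (i): Since $r_n-w_n=a_n-a_{n+1}$ and $A$ is monotone,
$$s_n^2\leqslant\gamma_n\langle x_n-x_{n+1},w_n\rangle\leqslant\gamma_n\langle x_n-x_{n+1},r_n\rangle.$$

(ii): Insert $w_n=a_{n+1}+b_n$ into the three-point identity $\gamma_n\langle x_{n+1}-z,w_n\rangle=\Delta_n-\Delta_{n+1}-D_f(x_{n+1},x_n)$.

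(iii): The orbit is bounded. In finite dimension $B$ is continuous, so $s_n\to0$ implies $r_n\to0$. In all cases, therefore, $p_n\leqslant\mu_n\to0$ and $(\Delta_n)$ converges. By maximality of $A+B$, the weak sequential cluster points lie in $\mathscr S$. If $z$ and $z'$ are two of them, then $D_f(z,x_n)-D_f(z',x_n)$ converges, and hence so does $\langle z-z',\nabla f(x_n)\rangle$. Weak sequential continuity yields $\langle z-z',\nabla f(z)-\nabla f(z')\rangle=0$, so $z=z'$. ∎

### 2.2 On condition (1.4)

Condition (1.4) controls $B$ along segments, even where they leave $\operatorname{dom}A$.

**Lemma 2.2.** *Suppose that $\mathcal X$ is a Hilbert space and that (1.4) holds. Let $(x,x^*)$ and $(y,y^*)$ be in $\operatorname{gra}A$, let $t\in\,]0,1[$, and set $w=y+t(x-y)$. Then*

$$\beta\|Bw-By\|^2\leqslant t\langle x-y,x^*-y^*+Bw-By\rangle.$$

*Proof.* Let $\lambda>0$, $u=(\operatorname{Id}+\lambda A)^{-1}w$, $u^*=(w-u)/\lambda\in Au$, and $s=t/(1-t)$. By (1.4) and the monotonicity of $A$,

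$$\begin{aligned}\beta\|Bu-By\|^2-\langle u-y,Bu-By\rangle&\leqslant\langle u-y,u^*-y^*\rangle+s\langle x-u,x^*-u^*\rangle\\&=t\langle x-y,x^*-y^*\rangle+\lambda\langle u^*,y^*-u^*\rangle+s\lambda\langle u^*,x^*-u^*\rangle\\&\leqslant t\langle x-y,x^*-y^*\rangle+\lambda\big(\|y^*\|^2+s\|x^*\|^2\big)/4.\end{aligned}$$

We use three facts from [1, Chapters 21 and 23]: $\overline{\operatorname{dom}}A$ is convex, $(\operatorname{Id}+\lambda A)^{-1}$ converges pointwise to the identity on this set as $\lambda\downarrow0$, and $B$ is strong-to-weak continuous. Thus $u\to w$ and $Bu\rightharpoonup Bw$. The claim follows from the weak lower semicontinuity of the norm. ∎

### 2.3 Construction of periodic orbits

Let $J$ be the rotation of $\mathbb R^2$ through $-\pi/2$. If $\mathcal X=\mathbb R^d$, $\zeta\in\mathbb R^d$, and $\Lambda>0$, the *lifted pair* on $\mathbb R^d\times\mathbb R^2$ is

$$\mathbf A(y,u)=(Ay+\zeta)\times\{\Lambda Ju\},\qquad\mathbf B(y,u)=(By,0).\tag{2.2}$$

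These operators are maximally monotone, and they inherit (1.4) with the same $\beta$.

We shall fit a kernel to a prescribed orbit, a strategy also found in [2, 6]; see [7] for cycles as counterexamples in first-order optimization. The fitting uses Rockafellar's construction for cyclically monotone sets [10]. The role of the rotation is to reduce all the cyclic inequalities to a single one.

**Proposition 2.3.** *Suppose that $\mathcal X=\mathbb R^d$, $0\in A0$, $B0=0$, and $(\gamma_n)$ is periodic. Let $y_0,\dots,y_m$ be points with $y_0=y_m=0$, let $g_n\in Ay_{n+1}+By_n$ for $n<m$, and suppose that*

$$\sum_{n<m}\Big(\gamma_n\langle y_{n+1},g_n\rangle+\tfrac12\|y_{n+1}-y_n\|^2\Big)<0.\tag{2.3}$$

*Then there are arbitrarily small $\tau>0$ with the following property. For $\zeta=-\tau\sum_{n<m}\gamma_ng_n$, some $\Lambda>0$, and some regular kernel, iteration (1.1) for the lifted pair has a nonconstant periodic orbit.*

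*Proof.* Let $N\geqslant\max\{m,3\}$ be a multiple of the period. Set $y_n=0$ and $g_n=0$ for $m\leqslant n<N$, and extend both sequences $N$-periodically. Then $g_n\in Ay_{n+1}+By_n$ for every $n$. All sums below run over $0\leqslant n<N$.

Take $\tau=1/\sum\gamma_n$. Then $\sum\gamma_n(g_n+\zeta)=0$, so there is an $N$-periodic sequence $(\xi_n)$ with $\xi_n-\xi_{n+1}=\gamma_n(g_n+\zeta)$. As $N\to+\infty$, $\zeta\to0$ while $\sum\gamma_ny_{n+1}$ stays fixed. Hence, for all large $N$, (2.3) remains true with $g_n+\zeta$ in place of $g_n$. Fix such an $N$.

For $\rho>0$, let $v_n=\rho(\cos(2\pi n/N),\sin(2\pi n/N))$, and define a periodic sequence by $\gamma_nJu_{n+1}=v_n-v_{n+1}$. Then $u_j$ is an outer normal to the edge $[v_{j-1},v_j]$ of a regular polygon. Therefore

$$\langle u_j,v_j-v_{j-1}\rangle=0,\qquad\langle u_j,v_j-v_n\rangle>0\quad\text{if }n\not\equiv j,\,j-1\pmod N.\tag{2.4}$$

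Set $x_n=(y_n,u_n)$ and $h_n=(\xi_n,0)-x_n$. By periodicity,

$$\sum\langle x_{n+1},h_{n+1}-h_n\rangle=-\sum\Big(\gamma_n\langle y_{n+1},g_n+\zeta\rangle+\tfrac12\|x_{n+1}-x_n\|^2\Big).$$

Fix $\rho$ so small that this number is positive, and denote the number by $N\omega$. There is an $N$-periodic real sequence $(c_n)$ such that $\langle x_{n+1},h_{n+1}-h_n\rangle+c_{n+1}-c_n=\omega$ for every $n$. Define

$$\ell_n(x)=\big\langle x,h_n+(0,\Lambda v_n)\big\rangle+c_n.$$

By (2.4), $\ell_j(x_j)-\ell_{j-1}(x_j)=\omega>0$. For $n\not\equiv j,j-1$, the difference $\ell_j(x_j)-\ell_n(x_j)$ tends to $+\infty$ with $\Lambda$. Hence, for large $\Lambda$, the Lipschitzian convex function $\ell=\max_n\ell_n$ coincides with $\ell_j$ near $x_j$.

Let $\varphi$ be a smooth probability density supported in a sufficiently small ball about $0$. Then $f=\|\cdot\|^2/2+\ell*\varphi$ is a regular kernel and $\nabla f(x_n)=(\xi_n,\Lambda v_n)$. Consequently,

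$$\nabla f(x_n)-\nabla f(x_{n+1})=\gamma_n(g_n+\zeta,\Lambda Ju_{n+1})\in\gamma_n(\mathbf Ax_{n+1}+\mathbf Bx_n).$$

Thus $(x_n)$ is an orbit. It is nonconstant because $(u_n)$ is. ∎

### 2.4 Arbitrary kernels

**Theorem 2.4.** *Suppose that $\overline\gamma<2\beta$, and consider the rule*

$$(\forall n\in\mathbb N)\quad\gamma_{n+1}^2\leqslant2\beta\gamma_n.\tag{2.5}$$

(i) *If (1.4) and (2.5) hold, then, for every kernel, every orbit of (1.1) converges weakly to a point in $\mathscr S$.*

(ii) *If $(\gamma_n)$ is periodic and violates (2.5), then there are a regular kernel and Lipschitzian monotone operators on $\mathbb R^3$ such that (1.4) holds, $\mathscr S$ is a singleton, and (1.1) has a nonconstant periodic orbit.*

*Proof.* (i): Fix $z\in\mathscr S$. For $n\geqslant1$, set $\sigma_n=\min\{\gamma_{n-1},\gamma_n\}-\gamma_n^2/(2\beta)\geqslant0$. We use $\Theta_n$, a variant of the energy in [4, Proposition 2.5]. Completing the square in (2.1) and using $\beta\|b_n\|^2\leqslant\mu_n$, we obtain

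$$\Theta_{n+1}\leqslant\Theta_n-\sigma_n\mu_n-\tfrac12\big(s_n-\gamma_n\|b_n\|\big)^2.\tag{2.6}$$

Hence $(\Theta_n)$ converges, and $(x_n)$ and $(p_n)$ are bounded. Since $\beta\|b_n\|^2\leqslant p_n+\|x_n-z\|\,\|b_n\|$, the sequence $(b_n)$ is bounded. So are $(w_n)$ and $(r_n)$.

Set $\lambda=\sqrt{\overline\gamma/(2\beta)}<1$ and $I=\{n\geqslant1\mid\gamma_{n-1}\geqslant\lambda\gamma_n\}$. Outside $I$ the steps grow by a factor exceeding $1/\lambda$, so $I$ is infinite and has bounded gaps. On $I$ we have $\sigma_n\geqslant\lambda(1-\lambda)\underline\gamma$. Thus (2.6) forces $b_n\to0$ and $s_n\to0$ along $I$.

Suppose that $s_n\to0$ along some set of indices. Along this set, $w_n\to0$ and, by (1.4),
$$\beta\|b_{n+1}-b_n\|^2\leqslant s_n\|r_n-r_{n+1}\|\to0.$$
Therefore $r_{n+1}\to0$ and, by Lemma 2.1(i), $s_{n+1}\to0$ along the same set. Since $I$ has bounded gaps, finitely many repetitions give $r_n\to0$ along $\mathbb N$. Lemma 2.1(iii) applies.

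(ii): A periodic orbit can be started at any of its points, so we may shift the indices and assume that $\gamma_1^2>2\beta\gamma_0$. For a positive integer $K$, define on $\mathbb R$

$$Ay=\beta K^2\min\{y,0\},\qquad By=K\min\{y,0\}.$$

Since $\min\{\cdot,0\}$ is firmly nonexpansive, (1.4) holds. Take $y_0=0$, $y_1=-1/K$, and $y_{2+i}=\gamma_1(1-i/K)$ for $0\leqslant i\leqslant K$. Then $g_0=-\beta K$, $g_1=-1$, and the other $g_n$ vanish. The sum in (2.3) is

$$\beta\gamma_0-\gamma_1^2+\frac12\left(\frac1{K^2}+\Big(\gamma_1+\frac1K\Big)^2+\frac{\gamma_1^2}K\right).$$

It tends to $\beta\gamma_0-\gamma_1^2/2<0$ as $K\to+\infty$. Proposition 2.3 therefore applies for large $K$, with $\zeta>0$. The lifted problem has the unique solution $(-\zeta/(\beta K^2+K),0)$. ∎

Under (1.2) alone, the ratio bound in (1.3) can be improved only by allowing equality.

**Theorem 2.5.** *Let $\kappa\geqslant0$, $\delta_1\in\,]0,1[$, and $\delta_2\in[0,1]$, and suppose that $\kappa\overline\gamma<1$.*

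(i) *If $\dim\mathcal X<+\infty$, (1.2) holds, and $\delta_1\gamma_{n+1}\leqslant\gamma_n$ for every $n$, then every orbit of (1.1) converges to a point in $\mathscr S$.*

(ii) *If $(\gamma_n)$ is periodic and $\delta_1\gamma_{n+1}>\gamma_n$ for some $n$, then (1.1) has a nonconstant periodic orbit for some regular kernel and some instance of Problem 1.1 in $\mathbb R^3$ satisfying (1.2).*

*Proof.* (i): Combining (2.1) with (1.2) for $(x,y,z^*)=(x_{n+1},x_n,-Bz)$ gives $\Theta_{n+1}\leqslant\Theta_n-(1-\kappa\overline\gamma)s_n^2/2$ for $n\geqslant1$. Apply Lemma 2.1(iii).

(ii): Assume that $\delta_1\gamma_1>\gamma_0$. Choose $c>0$, $t\in\,]0,1[$, and $\nu$ such that $(c+1)/(\delta_1t^2)<\nu<c\gamma_1/\gamma_0$. With $N_{[-1,c]}$ denoting the normal cone operator, define

$$Ay=\nu K\min\{y,0\}+N_{[-1,c]}y,\qquad By=\frac{K\min\{y+t,0\}}{1-t}.$$

Take $(y_0,\dots,y_3)=(0,-1,c,0)$ and $(g_0,g_1,g_2)=(-\nu K,-K,0)$. The sum in (2.3) is $K(\nu\gamma_0-c\gamma_1)+c^2+c+1$, which is negative for large $K$. Fix such a $K$.

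Apply Proposition 2.3 with $\zeta>0$ so small that $\bar z=-\zeta/(\nu K)$ satisfies $\bar z>-t$ and $\delta_1\nu(t+\bar z)^2\geqslant c+1$. The lifted problem has the unique solution $(\bar z,0)$, at which both operators vanish.

It remains to check (1.2). If the first coordinate of $y$ is at least $-t$, the left-hand side is $0$. Otherwise, the left-hand side is at most $(c+1)K$, and the right-hand side is at least $\delta_1\nu K(t+\bar z)^2$. ∎

### 2.5 Nearly quadratic kernels

**Theorem 2.6.** *Suppose that $\mathcal X$ is a Hilbert space, that (1.4) holds, and that $\overline\gamma<2\beta$. There exist $\varepsilon>0$ and $C>0$, depending only on $(\beta,\underline\gamma,\overline\gamma)$, with the following property. If $f$ is a kernel and $\nabla f-\operatorname{Id}$ is $\varepsilon$-Lipschitzian, then every orbit of (1.1) converges weakly to a point in $\mathscr S$, and*

$$(\forall z\in\mathscr S)\quad\sum_{n\in\mathbb N}\big(\|r_n\|^2+\|Bx_n-Bz\|^2\big)\leqslant C\big(\|x_0-z\|^2+\|r_0\|^2\big).\tag{2.7}$$

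The difficulty is that (1.4) bounds $\beta\|b_n\|^2$ by $p_n+q_n$, whereas (2.1) supplies $p_{n+1}+q_n$. We show that the orbit is nearly straight over long windows, and use this to compare the two quantities.

*Proof.* Fix $z\in\mathscr S$. After a translation and a transfer of the constant $Bz$ from $B$ to $A$, we may assume that $z=0$, $B0=0$, and $0\in A0$. Let $\varepsilon\leqslant1$ and set $v_n=(x_n-x_{n+1})/\gamma_n$, so that $\|w_n-v_n\|\leqslant\varepsilon\|v_n\|$. Fix $N\geqslant1$ and define

$$S=\Big(\sum_{n\leqslant N}\mu_n+\sum_{n<N}\|v_n\|^2\Big)^{1/2},\qquad E=\|r_0\|+\varepsilon S.$$

Below, $C$ denotes constants depending only on $(\beta,\underline\gamma,\overline\gamma)$. Constants $C_\eta$ may also depend on a parameter $\eta$. None depends on $N$ or $\varepsilon$.

*Step 1: Slow variation.* Set $e_n=a_n-a_{n+1}$ and $d_n=b_{n+1}-b_n$. Then $r_n=w_n+e_n$ and $r_{n+1}=w_n+d_n$, and (1.4) gives $\gamma_n\langle v_n,e_n-d_n\rangle\geqslant\beta\|d_n\|^2$. Hence

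$$\begin{aligned}\|r_n\|^2-\|r_{n+1}\|^2&=2\langle w_n,e_n-d_n\rangle+\|e_n\|^2-\|d_n\|^2\\&\geqslant\|e_n\|^2+\Big(\frac{2\beta}{\overline\gamma}-1\Big)\|d_n\|^2-2\varepsilon\|v_n\|\,\|e_n-d_n\|.\end{aligned}\tag{2.8}$$

Apply Young's inequality to the last term and sum. Since $w_{n+1}-w_n=d_n-e_{n+1}$, we obtain

$$\max_{n\leqslant N}\|r_n\|^2+\sum_{n<N}\big(\|e_n\|^2+\|d_n\|^2\big)+\sum_{n<N-1}\|v_{n+1}-v_n\|^2\leqslant CE^2.\tag{2.9}$$

*Step 2: An auxiliary point.* Let $\eta\in\,]0,1[$, $t=1-\eta^2$, and $k=\lceil\overline\gamma/(\eta\underline\gamma)\rceil\geqslant2$. For $0\leqslant n\leqslant N-k$, set

$$j=n+1,\qquad l=n+k,\qquad c=B(tx_j).$$

Note that $\langle x_j,c\rangle\geqslant0$. Applying Lemma 2.2 to $(x_j,a_j)$ and $(0,0)$, in both orders, yields

$$\beta\|c\|^2\leqslant p_j+\langle x_j,c\rangle,\qquad\beta\|b_j-c\|^2\leqslant\eta^2\mu_j.$$

In particular, $\beta\|c\|^2\leqslant4\mu_j$. Using $\|u\|^2\leqslant\|v\|^2+2\|u\|\,\|u-v\|$ twice, we get

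$$\beta\|b_n\|^2\leqslant p_j+\langle x_j,c\rangle+2\eta\mu_j+2\beta\|b_n\|\,\|d_n\|.\tag{2.10}$$

For $i\in\{n,l\}$, the monotonicity of $B$ gives

$$0\leqslant\langle x_i-tx_j,b_i-c\rangle=\eta^2\big(q_i-\langle x_j,c\rangle\big)+\langle x_i-x_j,tb_i-c\rangle.\tag{2.11}$$

Let $\tau=\gamma_n/\sum_{i=n}^{l-1}\gamma_i\leqslant\eta$ and

$$h=(1-\tau)x_n+\tau x_l-x_j=\tau\sum_{i=j}^{l-1}\gamma_i(v_n-v_i).$$

Adding the inequalities (2.11) for $i=n$ and $i=l$, with weights $1-\tau$ and $\tau$, we find that

$$\langle x_j,c\rangle\leqslant q_n+\eta q_l+\eta^{-2}\big(\|h\|\,\|tb_l-c\|+\overline\gamma\|v_n\|\,\|b_n-b_l\|\big).\tag{2.12}$$

Here
$$\|h\|\leqslant\overline\gamma\sum_{i=n}^{l-2}\|v_{i+1}-v_i\|,\quad\|b_n-b_l\|\leqslant\sum_{i=n}^{l-1}\|d_i\|,\quad\|tb_l-c\|\leqslant C\big(\sqrt{\mu_l}+\sqrt{\mu_j}\big).$$
Insert (2.12) into (2.10). By Cauchy–Schwarz and (2.9), there are numbers $\xi_n\geqslant0$ such that

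$$\beta\|b_n\|^2\leqslant p_{n+1}+q_n+\eta(2\mu_{n+1}+\mu_{n+k})+\xi_n,\qquad\sum_{n\leqslant N-k}\xi_n\leqslant C_\eta ES.\tag{2.13}$$

*Step 3: Summation.* Set $\lambda=\sqrt{\overline\gamma/(2\beta)}<1$ and $G_n=\gamma_n(p_{n+1}+q_n)+\gamma_n^2\|v_n\|^2/2$. By (2.1),

$$\Delta_{n+1}+G_n\leqslant\Delta_n+\gamma_n^2\|v_n\|\,\|b_n\|.\tag{2.14}$$

The last term is at most $\lambda\gamma_n^2\|v_n\|^2/2+\lambda\gamma_n\beta\|b_n\|^2$. Thus, for $n\leqslant N-k$, (2.13) gives

$$\Delta_{n+1}+(1-\lambda)G_n\leqslant\Delta_n+\overline\gamma\big(\eta(2\mu_{n+1}+\mu_{n+k})+\xi_n\big).$$

Fewer than $k$ indices $n<N$ remain. For each of them, the last term of (2.14) is at most $CES$, by Lemma 2.1(i) and (2.9). With $c_0=(1-\lambda)\min\{\underline\gamma,\underline\gamma^2/2\}$, summation yields

$$\Delta_N+c_0(S^2-p_0-q_N)\leqslant\Delta_0+3\overline\gamma\eta S^2+C_\eta ES.$$

The boundary terms satisfy $\Delta_0\leqslant\|x_0\|^2$, $p_0\leqslant\|x_0\|\,\|r_0\|$, and
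$$c_0q_N\leqslant c_0\|x_N\|\,\|r_N\|\leqslant\Delta_N+CE^2.$$
Choose $\eta=c_0/(6\overline\gamma)$. Young's inequality then gives

$$S^2\leqslant C\big(\|x_0\|^2+\|r_0\|^2+\varepsilon^2S^2\big).$$

Now fix $\varepsilon$ so that $C\varepsilon^2\leqslant1/2$, and let $N\to+\infty$. We obtain
$$\sum_n\big(\mu_n+\|v_n\|^2\big)\leqslant2C\big(\|x_0\|^2+\|r_0\|^2\big).$$
This implies (2.7), because $\beta\|b_n\|^2\leqslant\mu_n$ and $r_{n+1}=w_n+b_{n+1}-b_n$. Finally, (2.14) gives $\Delta_{n+1}\leqslant\Delta_n+\overline\gamma^2\|b_n\|^2/2$, so $(\Delta_n)$ converges. Lemma 2.1(iii) completes the proof. ∎

## 3 Special cases and applications

### 3.1 The classical forward-backward method

**Corollary 3.1.** *Suppose that $\mathcal X$ is a Hilbert space, that (1.4) holds, and that $\overline\gamma<2\beta$. Let $x_0\in\operatorname{dom}A$ and $x_{n+1}=(\operatorname{Id}+\gamma_nA)^{-1}(x_n-\gamma_nBx_n)$. Then:*

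(i) *$(x_n)$ converges weakly to a point in $\mathscr S$.*

(ii) *$(\|r_n\|)$ is nonincreasing and $\|r_n\|=o(1/\sqrt n)$.*

*Proof.* Apply Theorem 2.6 with $f=\|\cdot\|^2/2$. Since (2.8) holds with $\varepsilon=0$, the summable sequence $(\|r_n\|^2)$ is nonincreasing. ∎

For $B=0$, the decrease of the residuals goes back to [3].

The usual proofs of boundedness for splitting methods only combine the defining inequalities of the operators at the iterates and at a solution. The same is true of the semidefinite programs used in performance estimation. Such inequalities need not be interpolation conditions [12]. In the present setting, they do not even imply boundedness.

**Proposition 3.2.** *Let $(\gamma_n)$ alternate between $\underline\gamma$ and $\overline\gamma<2\beta$, where $\underline\gamma^2+\overline\gamma^2>4\beta\underline\gamma$. Then there are sequences in a Hilbert space such that*
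$$x_{n+1}=x_n-\gamma_n(a_{n+1}+b_n),\qquad\|x_n\|\to+\infty,$$
*and the difference $(x,a,b)$ of any two elements of $\{(0,0,0)\}\cup\{(x_n,a_n,b_n)\}_{n\in\mathbb N}$ satisfies*

$$\langle x,a\rangle\geqslant0,\qquad\langle x,b\rangle\geqslant0,\qquad\langle x,a+b\rangle\geqslant\beta\|b\|^2.\tag{3.1}$$

*Proof.* Let $X(\sigma)$ be the function $\xi\mapsto e^{i\sigma\xi}$ in $L^2\big(d\xi/(2\cosh(\pi\xi/2))\big)$, viewed as a real Hilbert space. The curve $X$ is smooth, and $\langle X(\sigma),X(\sigma')\rangle=\phi(\sigma-\sigma')$ with $\phi=1/\cosh$. Thus

$$\|X\|=\|X'\|=1,\quad\langle X,X'\rangle=\langle X',X''\rangle=0,\quad\langle X,X''\rangle=-1.$$

Moreover, $\phi$ and each of its derivatives are $O(e^{-|\cdot|})$.

For $\theta\in\,]0,1[$, let $Q_n=\beta$ if $\gamma_n=\underline\gamma$ and $Q_n=\theta$ otherwise. Set $\chi_n=(1/2-\theta)\gamma_n^2-2\gamma_nQ_n$. By hypothesis, we can fix $\theta$ so small that $\chi_0+\chi_1>0$. Given a large $M$, set $\sigma_0=0$, $\rho_0=1$, and

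$$\epsilon_n=(M^2+Mn)^{-1/2},\quad\sigma_{n+1}=\sigma_n+\gamma_n\epsilon_n,\quad\rho_{n+1}=(1+\chi_n\epsilon_n^2)\rho_n.$$

Then $\rho_n\to+\infty$. Write $X_n,X'_n,X''_n$ for the values at $\sigma_n$, and define

$$x_n=\rho_nX_n,\quad a_n=\rho_n\big(-\theta\epsilon_{n-1}X'_n+\epsilon_n^2Y_n\big),\quad b_n=\frac{x_n-x_{n+1}}{\gamma_n}-a_{n+1},$$

where $Y_n=Q_{n+1}X_n$. The implied constants below do not depend on $M$ or on the indices.

Since $M\epsilon_n\leqslant1$, we have $0\leqslant\epsilon_n^2-\epsilon_{n+1}^2\leqslant\epsilon_n^3$. Taylor's formula gives $b_n=\rho_n\big(-(1-\theta)\epsilon_nX'_n+\epsilon_n^2Z_n\big)$, where

$$Z_n=Q_nX_n-(1/2-\theta)\gamma_n(X_n+X''_n)+O(\epsilon_n).$$

With the remainder in integral form, it also shows that $Z_n$ is a combination, of bounded total mass, of values of $X$, $X'$, and $X''$ on $[\sigma_n,\sigma_{n+1}]$.

For large $M$, we have $\|b_n\|\leqslant\rho_n\epsilon_n$ and
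$$\langle x_n,a_n\rangle=Q_{n+1}\rho_n^2\epsilon_n^2,\qquad\langle x_n,b_n\rangle=\big(Q_n+O(1/M)\big)\rho_n^2\epsilon_n^2.$$
Since $Q_n+Q_{n+1}=\beta+\theta$, this proves (3.1) for pairs that involve the origin.

Now let $m<n$, $u=\sigma_n-\sigma_m$, and $T=\rho_m\rho_n\epsilon_m\epsilon_nu|\phi'(u)|$. Summing the estimates $1/\epsilon_{j+1}-1/\epsilon_j\asymp M\epsilon_j$ gives

$$\epsilon_m-\epsilon_n\asymp\epsilon_{m-1}-\epsilon_{n-1}\asymp Mu\epsilon_m\epsilon_n,\qquad\epsilon_m/\epsilon_n=1+O(u).$$

Furthermore,

$$\langle x_n-x_m,\rho_m\epsilon_mX'_m-\rho_n\epsilon_nX'_n\rangle=\rho_m\rho_n(\epsilon_m-\epsilon_n)|\phi'(u)|,$$

and likewise with $\epsilon_{m-1}$ and $\epsilon_{n-1}$. Hence the leading terms of $a_j$ and $b_j$ contribute at least $cMT$ to each of $\langle x_n-x_m,a_n-a_m\rangle$ and $\langle x_n-x_m,b_n-b_m\rangle$, for some constant $c>0$. We estimate the other terms in two cases.

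If $u\leqslant1$, then $\epsilon_m=O(u)$ and $\rho_n/\rho_m=1+O(u^2)$. For $j\in\{m,n\}$, we have $x_n-x_m=\rho_m(uX'_j+O(u^2))$, while $\langle X'_j,Y_j\rangle=0$ and $\langle X'_j,Z_j\rangle=O(u)$. Also, $\|b_n-b_m\|=O(\rho_m\epsilon_mu)$. All the other terms in (3.1) are therefore $O(\rho_m^2\epsilon_m^2u^2)=O(T)$.

If $u>1$, expand (3.1). The terms involving a single index satisfy (3.1), as shown above. The remaining cross terms, including $\langle b_m,b_n\rangle$, are $O(\rho_m\rho_n\epsilon_m^2e^{-u})$. This is $O(T)$, since $\epsilon_m=O(u\epsilon_n)$ and $|\phi'(u)|\asymp e^{-u}$.

In both cases, (3.1) holds once $M$ is large enough. ∎

By Corollary 3.1, these data extend to no instance of Problem 1.1 satisfying (1.4).

### 3.2 Operators that need no rule

In Euclidean spaces, Proposition 2.3 also yields a converse theorem. Compared with (1.2), the inequality below evaluates $A$ at the new point $x$ rather than at the old point $y$.

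**Theorem 3.3.** *Suppose that $\mathcal X=\mathbb R^d$ and that $A+B$ is surjective, and let $\Gamma>0$. The following are equivalent:*

(i) *For all $(x,x^*),(z,z^*)\in\operatorname{gra}A$ and $y\in\operatorname{dom}A$,*

$$\langle z-x,By-Bz\rangle\leqslant\frac{\|x-y\|^2}{2\Gamma}+\langle x-z,x^*-z^*\rangle.\tag{3.2}$$

(ii) *For every lifted pair (2.2), every kernel on $\mathbb R^{d+2}$, and all steps with $\overline\gamma<\Gamma$, every orbit of (1.1) converges to a zero of $\mathbf A+\mathbf B$.*

*Proof.* (i)⇒(ii): Every lifted problem has a solution and inherits (3.2). Combining (3.2) for $(x,y)=(x_{n+1},x_n)$ with (2.1) gives $\Delta_{n+1}\leqslant\Delta_n-(1-\overline\gamma/\Gamma)s_n^2/2$. Apply Lemma 2.1(iii).

(ii)⇒(i): Suppose that (3.2) fails. Statement (ii) is invariant under translations and under the addition of constants to $A$ and $B$, so we may assume that $z=z^*=Bz=0$. Then there are $\gamma\in\,]0,\Gamma[$ and $\omega>0$ such that

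$$\gamma\langle x,x^*+By\rangle+\tfrac12\|x-y\|^2=-3\omega.$$

Since $\overline{\operatorname{dom}}A$ is convex, we can join $0$ to $y$, and $x$ to $0$, by finite chains in $\operatorname{dom}A$ whose squared increments have total less than $\omega$. Together with the link from $y$ to $x$, they form a loop.

On that link, use the step $\gamma$ and $g_n=x^*+By$. On the other links, choose any $g_n\in Ay_{n+1}+By_n$, and a step in $]0,\gamma[$ so small that their terms $\gamma_n\langle y_{n+1},g_n\rangle$ have total less than $\omega$. Extend the steps periodically. Then (2.3) holds, and Proposition 2.3 contradicts (ii). ∎

**Example 3.4.** If $A$ and $B$ are matrices, maximizing over $y$ turns (3.2) into

$$(\forall h\in\mathbb R^d)\quad\langle h,(A+B)h\rangle\geqslant\tfrac\Gamma2\|B^{\mathsf T}h\|^2.$$

This is the Renaud–Cohen condition for the *transposed* pair. Now let

$$B=\begin{pmatrix}1&2K\\0&K^2\end{pmatrix},\qquad A=\beta B^{\mathsf T}B,\qquad K>0.$$

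Both matrices are monotone, $A+B$ is invertible, and (1.4) holds. However, (3.2) fails at $z=0$, $x=(1,0)$, $y=(1,-1)$ as soon as $2K-1>\beta+1/(2\Gamma)$. Thus, for a fixed $\beta$, affine problems in $\mathbb R^4$ satisfying (1.4) can have nonconstant periodic orbits with arbitrarily small steps.

**Remark 3.5.** We close with a comparison with [4].

(i) Rule (2.5) is strictly weaker than (1.5). It lets a small step $\gamma_0$ grow to $\beta$ in $O(\log\log(\beta/\gamma_0))$ iterations, whereas (1.5) requires at least $\log_2(\beta/\gamma_0)$.

(ii) By Theorem 2.4, unrestricted switching in $[\underline\gamma,\overline\gamma]\subset\,]0,2\beta[$ is safe under (1.4) for all kernels if and only if $\overline\gamma^2\leqslant2\beta\underline\gamma$. By Corollary 3.1, it is always safe for the classical method.

(iii) The framework of [4] also allows varying kernels and kernels with restricted domains. Our counterexamples apply to that framework, but our convergence theorems concern a single strongly convex kernel with full domain.
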